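\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\sz}{\tilde z}
\newcommand{\CMI}{\mathsf{CMI}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\hdist}{\widehat{\mathsf{dist}}}
\newcommand{\KL}[2]{\mathrm{D}(#1\|#2)}
\DeclareMathOperator{\Log}{Log}

\title{The Information Complexity of Proper VC Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how much conditional mutual information (CMI) is needed to learn a class of VC dimension $d$ properly. The answer is one formula in $d$, the sample size $n$, the noise level, and the permitted excess training error.

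In the agnostic setting, CMI $O(d)$ is attainable with excess empirical error $\sqrt{d/n}$. This proves a conjecture of Steinke and Zakynthinou, and the error is optimal. In the realizable setting, their conjectured error $O(d/n)$ was known to be too small. We show that the correct value is $\Theta(\frac dn\log^2\frac nd)$, a logarithmic factor above the statistical error of empirical risk minimization. The lower bounds hold for all randomized proper learners.
\end{abstract}

\tableofcontents

\section{Introduction}

How much must an algorithm reveal about its training data in order to pick a good hypothesis from a given class? An algorithm that reveals little cannot overfit, but an algorithm that reveals nothing cannot fit. An information-theoretic account of learning should tell us the exchange rate between information and fit.

Steinke and Zakynthinou \cite{SZ20a} introduced conditional mutual information, under which this question has a finite answer for every VC class. They gave a first upper bound and made three conjectures about how much it improves when the learner is allowed some extra training mistakes. In this paper we find the whole trade-off.

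\subsection{Background: CMI and VC Dimension}

Let $\HH$ be a class of functions $\mathcal X\to\{0,1\}$ and let $\Z=\mathcal X\times\{0,1\}$. For $z\in\Z^n$, write $\err(h,z)$ for the \emph{number} of examples in $z$ that $h$ misclassifies, and let $\opt(z)=\min_{h\in\HH}\err(h,z)$. A \emph{proper learner} is a randomized map $A:\Z^n\to\HH$.

\begin{definition}[CMI \cite{SZ20a}]
A supersample is an array $\sz\in\Z^{n\times2}$. A string $s\in\{0,1\}^n$ selects one example from each row, giving $\sz_s\in\Z^n$. With $S$ uniform on $\{0,1\}^n$, the distribution-free CMI of $A$ is
\[\CMI(A)=\sup_{\sz}I(A(\sz_S);S).\]
\end{definition}

The expected generalization gap of $A$ is at most $\sqrt{2\,\CMI(A)/n}$, and every class of VC dimension $d$ has an empirical risk minimizer with CMI at most $d\log n+2$ \cite{SZ20a}. Together these facts miss the optimal rate because of the logarithm. Conjectures 4.18--4.20 of \cite{SZ20a}, also posed as open problems in \cite{SZ20b}, assert that a proper learner can have CMI $O(d)$ while making, respectively,
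\begin{enumerate}
\item $\opt(z)+O(\sqrt{dn})$ mistakes on every input,
\item $O(d)$ mistakes on every realizable input,
\item no mistakes on any realizable input.
\end{enumerate}
Haghifam, Dziugaite, Moran, and Roy \cite{HDMR20,HDMR21} refuted the last two. This left open the first conjecture, and also the number of mistakes that CMI $O(d)$ actually requires in the realizable setting.

\subsection{Our Contributions: The Optimal Trade-off}

\begin{definition}[Information Complexity of Proper Learning]
A proper learner is \emph{$(k,t)$-accurate} if $\E[\err(A(z),z)]\le\opt(z)+t$ for every $z\in\Z^n$ with $\opt(z)\le k$. Define
\[\kappa(d,n,k,t)=\sup_{\HH:\ \mathsf{VC}(\HH)\le d}\ \ \inf_{A\ (k,t)\text{-accurate}}\ \CMI(A).\]
\end{definition}

Thus $k$ is the noise level and $t$ is the tolerance. The realizable setting is $k=0$ and the agnostic setting is $k=n$. The CMI is always a supremum over all supersamples, however noisy. Logarithms are natural, and $\Log x=\max\{1,\log x\}$.

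\begin{theorem}\label{thm:main}
For all integers $n\ge d\ge1$ and all reals $0\le k\le n$ and $0\le t\le n/40$,
\[\kappa(d,n,k,t)=\Theta\big(d\cdot(1+\Phi)\big),\qquad
\Phi=\min\left\{\Log\frac{dn}{d^2+t^2},\ \ \frac{d(k+t)}{t^2}\Log^2\frac{n}{k+t}\right\}.\]
The implied constants are absolute, and the second entry is $\infty$ when $t=0$. The upper bound holds for all $t\le n$.
\end{theorem}

At the two extreme noise levels the formula becomes
\begin{align}
\kappa(d,n,n,t)&=\Theta\left(d\Log\frac{dn}{d^2+t^2}\right),\label{eq:agn}\\
\kappa(d,n,0,t)&=\Theta\left(d+\frac{d^2\Log^2(n/d)}{t+d\Log(n/d)}\right).\label{eq:real}
\end{align}
The upper bound with $k=n$ and $t=\sqrt{dn}$ proves the first conjecture. So the basic CMI generalization bound, applied to a proper learner, yields the optimal expected excess risk $O(\sqrt{d/n})$.

Equation \eqref{eq:real} has three phases. The first $d\Log(n/d)$ mistakes save at most a constant factor over exact minimization. After that, information is inversely proportional to the number of mistakes. It reaches its floor $\Theta(d)$ at $d\Log^2(n/d)$ mistakes.

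The theorem also gives the correct form of the conjectures at every noise level.

\begin{corollary}\label{cor:threshold}
Let
\[t^*=\sqrt{dk}\,\Log\frac nk+d\Log^2\frac nd,\]
where the first term is $0$ if $k=0$. Every class of VC dimension $d$ has a $(k,t^*)$-accurate proper learner with CMI $O(d)$. Conversely, if $\kappa(d,n,k,t)\le Bd$, then $t+d\ge c_Bt^*$, where $c_B>0$ depends only on $B$.
\end{corollary}

In the same units, the statistical error of empirical risk minimization is $\sqrt{dk\Log(n/k)}+d\Log(n/d)$, and proper learners cannot in general avoid these logarithms \cite{BHMZ20,HLZ24}. The threshold $t^*$ is this expression with each logarithm squared. In particular, sample complexity lower bounds, which were the tool in \cite{HDMR20}, do not account for it.

\subsubsection{Obtaining the Upper Bound}

For small tolerance, we sample from a Gibbs distribution on the labelings of the training set and output a canonical hypothesis with that labeling. The support of this distribution depends on the data. However, deleting an example only merges labelings that are adjacent in the one-inclusion graph. That graph is sparse, so the changing support costs only $O(d)$.

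For large tolerance, we build a hierarchy of nets from a small secret subsample and descend through it at random. The output may carry $d\log(n/d)$ nats about the subsample. We show that keeping a subsample of rate $\rho$ secret divides this cost by $\log(1/\rho)$, even though the algorithm goes on to use the rest of the data.

\subsubsection{Obtaining the Lower Bound}

We construct supersamples in which worse hypotheses are much more numerous than better ones. Any hypothesis that looks good on the training set is then likely to have been lucky, and to make more mistakes on the unselected examples. We tune the counts so that the luck is the same number of standard deviations at every error level, which leaves the learner no safe level to aim for. Naming a hypothesis that was lucky by $a$ standard deviations reveals $\Omega(a^2)$ nats.

\subsection{Related Work, Limitations, \& Further Work}

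\paragraph{CMI and VC classes.}
Haghifam et al.\ \cite{HDMR21} remove the logarithm for stable compression schemes and for classes of finite star number. Gr\"unwald, Steinke, and Zakynthinou \cite{GSZ21} derive fast rates for general VC classes, with an information term of order $d\log n$. Optimal rates have been obtained with other information measures. Hafez-Kolahi et al.\ \cite{HGKS20} use a chained version of CMI in the agnostic setting. Hanneke and Wang \cite{HW26} give an improper realizable learner whose \emph{evaluated} CMI is $O(d)$. Evaluated CMI counts only the information in the losses on the supersample, whereas our bounds count the entire output hypothesis.

\paragraph{Sources of the techniques.}
Choosing canonical hypotheses by a well-ordering is the idea of \cite{SZ20a}. The exponential mechanism is due to McSherry and Talwar \cite{MT07}, and its mutual information is studied in \cite{XR17}. Chaining was combined with mutual information in \cite{AAV18} and with Gibbs distributions in \cite{AA20}. Building a net from part of the data is familiar from learning with public data \cite{ABM19}. Lemma \ref{lem:erase} is a hypercontractive inequality for the erasure channel, of the kind studied in \cite{AGKN13,NW16}.

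Claim \ref{cl:luck} is a relative of Robbins' empirical Bayes formula \cite{Rob56}, and we use it in the spirit of fingerprinting lower bounds for selection \cite{SU17}. Lemma \ref{lem:code} is a version of the interior point fingerprinting code of Bun, Nissim, Stemmer, and Vadhan \cite{BNSV15}.

\paragraph{Limitations.}
We treat proper learners, as the three conjectures do. We do not resolve whether an \emph{improper} learner can always have CMI $O(d)$ and $O(d)$ mistakes on realizable data \cite{HDMR20,HW26}. Our lower bounds concern distribution-free CMI and the worst class of a given dimension. Our learners are not computationally efficient, and we have not optimized constants.

\section{Preliminaries}

Throughout, we write
\[N=n/d,\qquad K=k/d,\qquad T=t/d,\qquad \lambda=d\log(2eN).\]
In this notation $\Phi=\min\{\Log\frac N{1+T^2},\ \frac{K+T}{T^2}\Log^2\frac N{K+T}\}$.

\subsection{VC Classes}

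Fix a well-ordering of $\HH$. A hypothesis is a \emph{leader} of a tuple of examples if it is the least hypothesis with its predictions on that tuple. There is one leader for each realizable labeling, and a leader of a subtuple is also a leader of the whole tuple. By the Sauer--Shelah lemma, a tuple of at most $2n$ examples has at most $e^\lambda$ leaders. So if $A$ always outputs a leader of its input, then
\begin{equation}\label{eq:leaders}
\text{for each $\sz$, the output $A(\sz_S)$ takes at most $e^\lambda$ values.}
\end{equation}

\begin{lemma}[\cite{HLW94,Hau95}]\label{lem:vc}
Let $F\subseteq\{0,1\}^m$ have VC dimension at most $d$.
\begin{itemize}
\item[(i)] At most $d|F|$ unordered pairs of elements of $F$ are at Hamming distance one.
\item[(ii)] If all pairwise distances exceed $\varepsilon m$, where $0<\varepsilon\le1$, then $|F|\le e(d+1)(2e/\varepsilon)^d$.
\end{itemize}
\end{lemma}

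Call the pairs in (i) \emph{edges}. For weights $w:F\to[0,\infty)$, apply (i) to $\{f:w(f)>u\}$ and integrate over $u\ge0$. This gives
\begin{equation}\label{eq:edges}
\sum_{\text{edges }\{f,f'\}}\min\{w(f),w(f')\}\le d\sum_{f\in F}w(f).
\end{equation}

\subsection{Mutual Information and Concentration}

A random variable $G$ is \emph{$\sigma$-subgaussian} if $\E e^{uG}\le e^{u^2\sigma^2/2}$ for all real $u$. By H\"older's inequality, the parameter of a sum is at most the sum of the parameters, whatever the dependence. If $\PP[|G-b|\ge u]\le Ce^{-cu^2/\sigma^2}$ for all $u\ge0$, for some fixed $b$ and absolute constants $c,C>0$, then $G-\E G$ is $O(\sigma)$-subgaussian \cite[\S2.5--2.6]{Ver18}.

\begin{lemma}[\cite{RZ16,XR17}]\label{lem:rz}
If $G_w(S)$ is $\sigma$-subgaussian for each fixed $w$, then $\E\,G_W(S)\le\sigma\sqrt{2I(W;S)}$ for every $W$ jointly distributed with $S$.
\end{lemma}

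\begin{lemma}[Inequalities on the Cube; see \cite{BLM13,Ver18}]\label{lem:cube}
Let $S$ be uniform on $\{0,1\}^n$, let $S^i$ be $S$ with bit $i$ flipped, and let $f:\{0,1\}^n\to\mathbb R$.
\begin{itemize}
\item[(i)] (Gross) $\E\big[f(S)^2\log\frac{f(S)^2}{\E f(S)^2}\big]\le\frac12\sum_i\E(f(S)-f(S^i))^2$.
\item[(ii)] (McDiarmid) If flipping bit $i$ changes $f$ by at most $c_i$, then $f(S)-\E f(S)$ is $\frac12(\sum_ic_i^2)^{1/2}$-subgaussian.
\item[(iii)] (Talagrand) If $f$ is a minimum of affine functions whose gradients have Euclidean norm at most $\sigma$, then $\PP[|f(S)-\E f(S)|\ge u]\le Ce^{-cu^2/\sigma^2}$ for absolute constants $c,C>0$.
\end{itemize}
\end{lemma}

\subsection{The Exponential Mechanism}

\begin{lemma}\label{lem:em}
Let $V\ge0$ be a function on a set of size at most $e^\Lambda$, where $\Lambda\ge1$.
\begin{itemize}
\item[(i)] If $v$ is drawn with probability proportional to $e^{-\beta V(v)}$, then $\E V(v)\le\min V+2\Lambda/\beta$.
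\item[(ii)] Suppose $\min V\le r$ and $0<t\le r$, and let $\beta=32\Lambda\sqrt r/t$. If $v$ is drawn with probability proportional to $e^{-\beta\sqrt{V(v)+r}}$, then $\E V(v)\le\min V+t/4$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $g$ be the amount by which the score of $v$ exceeds the least score, where the score is $V$ in (i) and $\sqrt{V+r}$ in (ii). A union bound gives $\PP[g\ge(\Lambda+u)/\beta]\le e^{-u}$. Hence $\E g\le2\Lambda/\beta$ and $\E g^2\le5\Lambda^2/\beta^2$. This proves (i). In (ii), $V(v)-\min V\le2\sqrt{2r}\,g+g^2$, whose expectation is at most $\sqrt2\,t/8+5t^2/(1024r)\le t/4$.
\end{proof}

\section{Methods for Bounding CMI}

\subsection{Hellinger Stability}

Our first learner changes its support when an example is deleted, so we measure its stability in Hellinger distance. For a finitely supported distribution $P$, let $\sqrt P$ be the vector of square roots of its probabilities.

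\begin{lemma}\label{lem:hell}
Let $P_z$ be the finitely supported law of $A(z)$. Suppose there are distributions $P_{z,i}$, not depending on $z_i$, such that $\sum_i\|\sqrt{P_z}-\sqrt{P_{z,i}}\|_2^2\le B$ for every $z$. Then $\CMI(A)\le2B$.
\end{lemma}
\begin{proof}
Fix $\sz$. Apply Lemma \ref{lem:cube}(i) to $f(s)=\sqrt{P_{\sz_s}(h)}$ and sum over $h$ to get
\[I(A(\sz_S);S)\le\frac12\sum_i\E\left\|\sqrt{P_{\sz_S}}-\sqrt{P_{\sz_{S^i}}}\right\|_2^2.\]
The inputs $\sz_S$ and $\sz_{S^i}$ have the same $i$-th reference distribution. Insert it and use $\|u+v\|_2^2\le2\|u\|_2^2+2\|v\|_2^2$. Since $S^i$ is also uniform, the right side is at most $2B$.
\end{proof}

\subsection{Secret Subsamples}

\begin{lemma}\label{lem:erase}
Let $S$ be uniform on $\{0,1\}^n$. Obtain $Y$ by keeping each bit of $S$ independently with probability $\rho\le e^{-6}$ and erasing it otherwise. For any finitely valued $W$ jointly distributed with $(S,Y)$,
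\[I(W;S)\le4\,I(W;S\mid Y)+\frac4{\log(1/\rho)}\,I(W;Y).\]
\end{lemma}
\begin{proof}
Let $L=\log(1/\rho)\ge6$ and let $P$ be the law of $(S,Y)$. We show that every $Q\ll P$ satisfies
\begin{equation}\label{eq:hyper}
\KL{Q_S}{P_S}+(4-4/L)\,\KL{Q_Y}{P_Y}\le4\,\KL QP.
\end{equation}
The lemma follows by taking $Q$ to be the conditional law given $W$, averaging, and using $I(W;S,Y)=I(W;Y)+I(W;S\mid Y)$.

First let $n=1$. Under $Q$, let $q$ be the probability that the bit is kept. Let $\delta_1$ and $\delta_0$ be the conditional means of $2S-1$ given that it is kept and erased, respectively. A sign with mean $\delta$ has divergence between $\delta^2/2$ and $\delta^2$ from uniform. Therefore
\[\KL{Q_S}{P_S}\le2q^2\delta_1^2+2(1-q)\delta_0^2\le2q^2\delta_1^2+4\big(\KL QP-\KL{Q_Y}{P_Y}\big).\]
It remains to show that $2q^2\delta_1^2\le(4/L)\KL{Q_Y}{P_Y}$. If $q\le1/L$, this follows from $\KL{Q_Y}{P_Y}\ge q\delta_1^2/2$. If $q>1/L$, it follows from
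\[\KL{Q_Y}{P_Y}\ge q\log(q/\rho)-q\ge q(L-\log L-1)\ge qL/2.\]

For general $n$, apply the one-bit inequality to the $Q$-conditional law of $(S_i,Y_i)$ given $(S_{<i},Y_{<i})$, then average and sum over $i$. By the chain rule, the right sides add up to $4\KL QP$. On the left, convexity of the divergence lets us drop the conditioning on $Y_{<i}$ in the first term and on $S_{<i}$ in the second. The chain rule then gives \eqref{eq:hyper}.
\end{proof}

\section{Proper Learners with Low CMI}

\subsection{Small Tolerance}

\begin{theorem}\label{thm:small}
If $t\ge32\lambda$, every class of VC dimension at most $d$ has a $(k,t)$-accurate proper learner with CMI $O(d+\lambda^2(k+t)/t^2)$.
\end{theorem}
\begin{proof}
Let $r=k+t$ and $\beta=32\lambda\sqrt r/t$, so that $\beta\le\sqrt r$. On input $z$, output a leader $h$ of $z$ with probability proportional to
\[w_z(h)=\exp\left(-\beta\sqrt{\err(h,z)+r}\right).\]
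Accuracy follows from Lemma \ref{lem:em}(ii).

Set $w_z(h)=0$ for non-leaders and let $\Omega=\sum_hw_z(h)$. Let $z_{-i}$ be $z$ with its $i$-th example deleted, and define $w_{z_{-i}}$ with the same $r$ and $\beta$. We bound $\sum_i\|\sqrt{w_z}-\sqrt{w_{z_{-i}}}\|_2^2$. Every leader of $z_{-i}$ is a leader of $z$, so only two kinds of pairs $(h,i)$ contribute.

\emph{Case 1: $h$ is a leader of both $z$ and $z_{-i}$.} Let $m=\err(h,z)$. The weight of $h$ changes only for the $m$ indices on which it errs. It is then multiplied by $e^\delta$, where
\[\delta=\beta\left(\sqrt{m+r}-\sqrt{m+r-1}\right)\le\frac\beta{\sqrt{m+r}}\le1.\]
Since $(e^{\delta/2}-1)^2\le\delta^2$, these indices contribute at most $\beta^2w_z(h)$ together. The total over $h$ is at most $\beta^2\Omega$.

\emph{Case 2: $h$ is a leader of $z$ only.} The contribution is $w_z(h)$. The leader $h'$ of $z_{-i}$ that agrees with $h$ on $z_{-i}$ is an earlier leader of $z$, so it differs from $h$ exactly at index $i$. Their labelings of $z$ form an edge, and this edge determines $(h,i)$. Their mistake counts differ by one and $\beta\le\sqrt r$, so $w_z(h)\le e\min\{w_z(h),w_z(h')\}$. By \eqref{eq:edges}, the total is at most $ed\,\Omega$.

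Nonzero vectors satisfy $\big\|u/\|u\|_2-v/\|v\|_2\big\|_2\le2\|u-v\|_2/\|u\|_2$. So Lemma \ref{lem:hell} applies, with $P_{z,i}$ proportional to $w_{z_{-i}}$ and $B=4(\beta^2+ed)$.
\end{proof}

\subsection{Large Tolerance}

The bound of Theorem \ref{thm:small} involves $\log(n/d)$, which is too large when $k+t$ is close to $n$. Chaining replaces it with the correct logarithm. Below, $N_0$ is a sufficiently large absolute constant.

\begin{theorem}\label{thm:large}
Suppose $N\ge N_0$ and $dN^{1/4}\le t\le r\le2n$, and let $\ell=\Log(n/r)$. Every class of VC dimension at most $d$ has
\begin{itemize}
\item[(i)] a $(k,t)$-accurate proper learner with CMI $O(d+d^2\ell^2r/t^2)$, provided that $r\ge k+t$;
\item[(ii)] an $(n,t)$-accurate proper learner with CMI $O(d\ell+d^2\ell^2r/t^2)$.
\end{itemize}
\end{theorem}

\paragraph{The algorithm.}
Let $\rho=N^{-1/8}$, $r_j=2^{-j}r$, and $\Lambda_j=6d(\ell+j)$. Let $D\ge1$ be the least integer with $r_D\le t/16$.
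\begin{enumerate}
\item Include each index in a set $J$ independently with probability $\rho$. Let $\hdist(g,h)$ be $1/\rho$ times the number of examples in $z_J$ on which $g$ and $h$ disagree.
\item For $0\le j\le D$, let $\mathcal N_j$ be a maximal set of leaders of $z_J$ with pairwise $\hdist$ greater than $r_j$. For $j\ge1$, give each element of $\mathcal N_j$ a parent in $\mathcal N_{j-1}$ within $\hdist$ at most $r_{j-1}$. Make these choices as a fixed function of $(J,z_J)$, and regard nodes on different levels as distinct. The leaves are the elements of $\mathcal N_D$. Discard nodes with no leaf below them.
\item Let $V(v)$ be the least value of $\err(h,z)$ over the leaves $h$ at or below $v$.
\item For (i), draw $v_0\in\mathcal N_0$ with probability proportional to $e^{-\beta_0\sqrt{V(v_0)+r}}$, where $\beta_0=32\Lambda_0\sqrt r/t$. For (ii), let $v_0$ minimize $V$ on $\mathcal N_0$.
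\item For $j=1,\dots,D$, draw a child $v_j$ of $v_{j-1}$ with probability proportional to $e^{-\beta_jV(v_j)}$, where $\beta_j=16j^2\Lambda_j/t$. Output $W=v_D$.
\end{enumerate}

For the analysis, fix a supersample $\sz$ and let $z=\sz_S$ and $Y=(J,S_J)$. The tree is then a function of $Y$. Let $\dist(g,h)$ be half the number of entries of $\sz$ on which $g$ and $h$ disagree. Call $Y$ \emph{good} if $|J|\le2\rho n$ and
\[\dist(g,h)\le2\,\hdist(g,h)+t/16\qquad\text{for all }g,h\in\HH.\]

\begin{claim}\label{cl:good}
$Y$ is good with probability at least $1-1/N$. If it is good, then $\log|\mathcal N_j|\le\Lambda_j$ for all $j$, and $\dist(h,u)\le5r_j$ whenever $h$ is a leaf below a node $u$ of level $j<D$.
\end{claim}
\begin{proof}
For fixed $g$ and $h$, the quantity $\rho\,\hdist(g,h)$ is a sum of independent Bernoulli variables, one per row, and has mean $\rho\,\dist(g,h)$. If $\dist(g,h)>t/16$, a Chernoff bound shows that it is below half its mean with probability at most $e^{-\rho t/128}$. There are at most $e^{2\lambda}$ pairs of labelings of $\sz$, and $\rho t\ge dN^{1/8}$. So the failure probability is at most
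\[e^{-\rho n/3}+\exp\left(d\big(2\log(2eN)-N^{1/8}/128\big)\right)\le1/N.\]
The bound on $|\mathcal N_j|$ is Lemma \ref{lem:vc}(ii) with $\varepsilon=r_j/(2n)$. Finally, $\hdist(h,u)\le2r_j$ by the triangle inequality, and $t/16<r_j$ for $j<D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
\emph{Accuracy.} Given $z$, apply Claim \ref{cl:good} to the supersample with rows $(z_i,z_i)$. Bad subsamples contribute at most $n/N=d\le t/4$ expected mistakes.

Suppose the subsample is good. An optimal hypothesis is within $\hdist$ at most $r_D$ of some leaf, so the best leaf makes at most $\opt(z)+t/4$ mistakes. In (i) this is at most $r$ whenever $\opt(z)\le k$, so Step 4 loses at most $t/4$ in expectation by Lemma \ref{lem:em}(ii). In (ii) Step 4 loses nothing. By Lemma \ref{lem:em}(i), Step 5 loses at most $\sum_{j\ge1}t/(8j^2)\le t/4$. The total expected excess is at most $t$.

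\medskip\noindent\emph{Concentration of the scores.} Now take any $\sz$ and condition on a good value $Y=y$. The bits outside $J$ remain independent and uniform. Define
\[\varphi(v)=\begin{cases}\sqrt{V(v)+r}&\text{if $v$ has level }0,\\ V(v)-\err(u,z)&\text{if $v$ has parent }u,\end{cases}\qquad\quad\xi(v)=\varphi(v)-\E\varphi(v).\]
Every randomized step draws a node with probability proportional to $e^{-\beta_j\varphi(v)}$, because the term $\err(u,z)$ is common to all children of $u$.

Let $v$ have level $j\ge1$ and parent $u$. Then $\varphi(v)$ is a minimum of the affine functions $s\mapsto\err(h,\sz_s)-\err(u,\sz_s)$. In absolute value, the coefficient of $s_i$ is at most the number of entries in row $i$ on which $h$ and $u$ disagree. So the squared gradient norm is at most $4\,\dist(h,u)\le20r_{j-1}$. By Lemma \ref{lem:cube}(iii), $\xi(v)$ is $O(\sqrt{r_j})$-subgaussian.

Let $v$ have level $0$ and put $U=V(v)+r$. Any two leaves below $v$ disagree on at most $20r$ entries of $\sz$, so each such leaf $h$ always has $\err(h,z)\le20U$. The gradient of $\err(h,\sz_s)$ in the free bits has entries in $\{0,\pm1\}$, and each nonzero entry contributes $1/2$ to $\E\,\err(h,z)$. Its squared norm is thus at most $40\,\E U$. Since
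\[\big|\sqrt U-\sqrt{\E U}\big|\le|U-\E U|/\sqrt{\E U},\]
Lemma \ref{lem:cube}(iii) shows that $\xi(v)$ is $O(1)$-subgaussian.

\medskip\noindent\emph{Information given the subsample.} Let $P_S$ be the law of the path. Let $Q$ be the law obtained by using $\E\varphi$ in place of $\varphi$, except that in (ii) we let $Q$ choose $v_0$ uniformly. Then $Q$ does not depend on the free bits. At a randomized step from $u$, where $u$ is a dummy root if $j=0$, Jensen's inequality gives
\[\log\frac{P_S(v\mid u)}{Q(v\mid u)}=-\beta_j\xi(v)-\log\sum_{v'}Q(v'\mid u)e^{-\beta_j\xi(v')}\le\beta_j\Big(\sum_{v'}Q(v'\mid u)\xi(v')-\xi(v)\Big).\]
For a leaf $h$, let $G_h(S)$ be the sum of the right sides along its path. For each fixed $h$ it is $\sigma$-subgaussian, where
\[\sigma=O\Big(\beta_0+\sum_{j\ge1}\beta_j\sqrt{r_j}\Big)=O\Big(\frac{d\sqrt r}t\Big(\ell+\sum_{j\ge1}j^2(\ell+j)2^{-j/2}\Big)\Big)=O\Big(\frac{d\ell\sqrt r}t\Big).\]
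Let $b=0$ in (i) and $b=\Lambda_0$ in (ii), and write $I_y=I(W;S\mid Y=y)$. By Lemma \ref{lem:rz},
\[I_y\le\E\,\KL{P_S}Q\le b+\E\,G_W(S)\le b+\sigma\sqrt{2I_y}\le b+\sigma^2+I_y/2.\]
Hence $I_y\le2b+2\sigma^2$.

\medskip\noindent\emph{Removing the conditioning.} The output is a leader of $z$. By \eqref{eq:leaders}, we have $I(W;Y)\le\lambda$, and $I_y\le\lambda$ for bad $y$. Lemma \ref{lem:erase} now gives
\[I(W;S)\le4\Big(2b+2\sigma^2+\frac\lambda N\Big)+\frac{32\lambda}{\log N}=O(d+b+\sigma^2).\qedhere\]
\end{proof}

\subsection{Proof of the Upper Bound in Theorem \ref{thm:main}}

The least empirical risk minimizer is a leader, so it has CMI at most $\lambda$ by \eqref{eq:leaders}. This settles the case $N<N_0$. Assume $N\ge N_0$, so that $\lambda\le2d\log N$.

Suppose $T\le N^{1/4}$. If $\Phi\ge2^{-10}\log N$, the same minimizer suffices. Otherwise $\Phi$ equals its second entry, because the first is at least $\frac13\log N$. Then $K+T\le T^2\Phi\le N^{3/4}$, and therefore
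\[\Phi\ge\frac{(K+T)\log^2N}{16T^2}\ge\frac{\log^2N}{16T}.\]
It follows that $T\ge64\log N$, so $t\ge32\lambda$. It also follows that $\lambda^2(k+t)/t^2\le64d\Phi$. Theorem \ref{thm:small} gives the bound.

Suppose $T>N^{1/4}$. Theorem \ref{thm:large}(i) with $r=k+t$ gives the bound for the second entry of $\Phi$. Let $\ell_1$ be the first entry and take $r=\min\{n,t^2/(d\ell_1)\}$. Then $r\ge t$, since $T\ge\log N\ge\ell_1$, and $\Log(n/r)\le3\ell_1$. Theorem \ref{thm:large}(ii) gives CMI $O(d\ell_1)$. \qed

\section{Accuracy Implies High CMI}

Both lower bounds use a random supersample. We apply Lemma \ref{lem:rz} for each fixed supersample, where the mutual information is at most $\CMI(A)$, and then average.

\subsection{Selecting a Good Hypothesis}

\begin{theorem}\label{thm:select}
Let $a\ge104$, and let $0\le m_0\le m_1<M$ be integers. Put $\Delta=M-m_0$ and $\theta=(m_1-m_0+1)/(\Delta+1)$. Suppose that
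\begin{equation}\label{eq:cond1}
m_1\le K,\qquad m_1-m_0\le\Delta/2,\qquad\Delta\ge\max\{8T,\ a\sqrt M\},
\end{equation}
and that
\begin{equation}\label{eq:cond2}
\log(N/M)\ge4a\Delta/\sqrt M+\log(2/\theta^2).
\end{equation}
Then $\kappa(d,n,k,t)\ge a^2d/3200$.
\end{theorem}

Let $\pi$ be the distribution on $\{m_0,\dots,M\}$ defined by
\[\pi(m)/\pi(m-1)=1+a/\sqrt m\qquad(m_0<m\le M).\]
Think of $m$ as the number of mistakes that a hypothesis makes on the supersample. The next claim says that, whatever its training error, we should expect it to have been lucky, unless $m$ is likely to be close to $M$.

\begin{claim}\label{cl:luck}
Draw $m$ from $\pi$ and $X$ from $\mathsf{Binomial}(m,1/2)$. Let $G=(m-2X)/\sqrt m$, with $G=0$ if $m=0$. For every possible value $x$ of $X$,
\[(\Delta+1)\,\E\big[\,|G|\ \big|\ X=x\big]\ge a\,\E[M-m\mid X=x]-\sqrt M.\]
\end{claim}
\begin{proof}
Given $X=x$, the law of $m$ is proportional to $p(m)=\pi(m)\binom mx2^{-m}$. For $m_0<m\le M$, the identity $(m-x)\binom mx=m\binom{m-1}x$ gives
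\[(G+\sqrt m)\,p(m)=\frac{2(m-x)}{\sqrt m}\,p(m)=(\sqrt m+a)\,p(m-1).\]
At $m=m_0$ the left side is nonnegative. Multiply by $M+1-m$ and sum over $m$. With all expectations conditioned on $X=x$, we get
\[\E\big[(M+1-m)(G+\sqrt m)\big]\ge\E\big[(M-m)(\sqrt{m+1}+a)\big]\ge\E\big[(M-m)(\sqrt m+a)\big].\]
Thus $\E[(M+1-m)G]\ge\E[a(M-m)-\sqrt m]$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:select}]
\emph{The class.} Let $q=\lfloor N/M\rfloor$ and take the domain $([d]\times[q])\cup\{*\}$. For each $(j_1,\dots,j_d)\in[q]^d$ there is a hypothesis that equals $1$ exactly on the points $(c,j_c)$, $c\in[d]$. The VC dimension is at most $d$. Every example will have label $0$.

\medskip\noindent\emph{The supersample.} Draw $m_{c,j}$ independently from $\pi$, and condition on all the events
\[\Gamma_c=\{\min_jm_{c,j}\le m_1\},\qquad c\in[d].\]
Reserve $M$ rows for each point $(c,j)$. Place the pair $((c,j),*)$ in a uniformly random set of $m_{c,j}$ of them. Fill all other rows with $(*,*)$.

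Let $X_{c,j}$ count the copies of $(c,j)$ in the training set, and define $G_{c,j}$ from $(m_{c,j},X_{c,j})$ as in Claim \ref{cl:luck}. Let $A$ be $(k,t)$-accurate, with output $(J_1,\dots,J_d)$. Write $m_c,X_c,G_c$ for the variables indexed by $(c,J_c)$, and let
\[g=\frac1d\sum_c\E|G_c|.\]

\noindent\emph{Low information makes $g$ small.} For a fixed supersample and a fixed hypothesis, $\sum_c|G_{c,j_c}|$ has mean at most $d$. After centering it is $\sqrt d$-subgaussian, by Lemma \ref{lem:cube}(ii). Lemma \ref{lem:rz} gives
\begin{equation}\label{eq:gup}
g\le1+\sqrt{2\,\CMI(A)/d}.
\end{equation}

\noindent\emph{Accuracy makes $g$ large.} The events $\Gamma_c$ ensure that $\opt\le dm_1\le k$ always, and that $\E\,\opt\le dm_1/2$. Therefore $\sum_c\E X_c\le dm_1/2+t$. Since $m_c\le2X_c+\sqrt M|G_c|$, condition \eqref{eq:cond1} gives
\begin{equation}\label{eq:room}
\frac1d\sum_c\E[M-m_c]\ge M-m_1-2T-\sqrt M\,g\ge\Delta/4-\sqrt M\,g.
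\end{equation}

To use Claim \ref{cl:luck}, fix $c$ and let $\E_c$ refer to the same experiment without the conditioning on $\Gamma_c$. Now the pairs $(m_{c,j},X_{c,j})$ are independent over $j$. Given $X_{c,j}$, the positions of the observed copies of $(c,j)$ are uniform and say nothing further about $m_{c,j}$. So, given the training set and the learner's output, $m_c$ has the conditional law in Claim \ref{cl:luck} with $x=X_c$. As $\Delta\ge\sqrt M\ge1$, we obtain
\begin{equation}\label{eq:uncond}
\E_c|G_c|\ge\frac a{2\Delta}\,\E_c[M-m_c]-1.
\end{equation}

Next we restore the conditioning. We have $\log\frac{\pi(M)}{\pi(m_0)}\le\sum_{m=m_0+1}^Ma/\sqrt m\le2a\Delta/\sqrt M$. By \eqref{eq:cond2},
\[\pi(\{m_0,\dots,m_1\})\ge\theta e^{-2a\Delta/\sqrt M}\ge q^{-1/2}.\]
Hence $\Gamma_c$ fails with probability at most $e^{-\sqrt q}\le1/2$, and $\E_c[M-m_c]\ge\frac12\E[M-m_c]$. For any fixed supersample, each $G_{c,j}$ is $1$-subgaussian, so $\max_j|G_{c,j}|$ has mean at most $\sqrt{2\log(2q)}$. Thus
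\[\E_c|G_c|\le\E|G_c|+e^{-\sqrt q}\sqrt{2\log(2q)}\le\E|G_c|+1.\]
Substitute these two estimates into \eqref{eq:uncond}, average over $c$, and use \eqref{eq:room} and $\Delta\ge a\sqrt M$:
\[g+2\ge\frac a{4\Delta}\Big(\frac\Delta4-\sqrt M\,g\Big)\ge\frac a{16}-\frac g4.\]
So $g\ge a/20-8/5$. By \eqref{eq:gup}, $\sqrt{2\,\CMI(A)/d}\ge a/20-13/5\ge a/40$.
\end{proof}

\subsection{The Cost of Constant Accuracy}

It remains to show that $\Omega(d)$ nats are needed even when the tolerance is a constant fraction of $n$. We use the following form of the code of \cite{BNSV15}, with a proof for completeness.

\begin{lemma}\label{lem:code}
For every $m\ge1$ and $b\ge2$ there are a length $L$ and jointly distributed random objects $y\in[b]^L$, prefixes $x_1,\dots,x_m$ of $y$, and $\tau:[b]^L\to[m]\cup\{\bot\}$, such that:
\begin{itemize}
\item[(i)] $\tau(v)\ne\bot$ whenever $v$ extends some $x_i$;
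\item[(ii)] if $v$ is computed from $(x_j)_{j\ne i}$ and independent randomness, then $\PP[\tau(v)=i]\le1/b$.
\end{itemize}
\end{lemma}
\begin{proof}
For $m=1$, let $x_1=y$ be a uniform symbol, let $\tau(y)=1$, and let $\tau=\bot$ elsewhere.

Suppose $(L',y',x',\tau')$ works for $m$. Identify $[b]^{L'}$ with $\{1,\dots,b^{L'}\}$ in lexicographic order. The extensions of $x_i'$ form an interval containing $y'$. Let $p_i$ be its least element. The union of these intervals is an interval, so $\tau'\ne\bot$ on $[\min_ip_i,\max_ip_i]$.

Let $L=b^{L'}+1$ and draw $y\in[b]^L$ uniformly and independently. For $i\le m$ let $x_i$ be its prefix of length $p_i$, and let $x_{m+1}=y$. Let $p(v)$ be the length of the longest common prefix of $v$ and $y$, and define
\[\tau(v)=\begin{cases}\bot&\text{if }p(v)<\min_ip_i,\\ m+1&\text{if }p(v)>\max_ip_i,\\ \tau'(p(v))&\text{otherwise.}\end{cases}\]
Property (i) is immediate. Property (ii) holds for $i=m+1$ because the symbol of $y$ in position $\max_jp_j+1$ is uniform given $x_1,\dots,x_m$. It holds for $i\le m$ by induction, because $p(v)$ is then computed from $(x_j')_{j\ne i}$ and independent randomness, which includes $y$.
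\end{proof}

\begin{theorem}\label{thm:floor}
If $t\le n/40$, then $\kappa(d,n,k,t)\ge0.32\,d$.
\end{theorem}
\begin{proof}
Let $n'=\lfloor N\rfloor\ge N/2$. Take $d$ independent copies of the code with $m=2n'$ and $b=40n'$. A hypothesis is a tuple $(v_1,\dots,v_d)$ of strings in $[b]^L$. It labels a point $(c,x)$ with $1$ exactly when $x$ is a prefix of $v_c$, and it labels an extra point $*$ with $0$. No two points with the same $c$ are shattered, so the VC dimension is at most $d$.

Place the $2n'$ prefixes of copy $c$, tagged with $c$ and labeled $1$, in $n'$ rows of the supersample. Fill any remaining rows with $*$, labeled $0$. Every training set is realizable.

Let $(v_1,\dots,v_d)$ be the output of a $(k,t)$-accurate learner. If $v_c$ extends no training prefix of copy $c$, the output makes $n'$ mistakes there. Averaged over $c$, this has probability at most $t/(dn')\le1/20$. By property (ii), applied for each fixed $S$, the probability that $\tau_c(v_c)$ names an unselected entry is at most $n'/b\le1/20$. So, averaged over $c$, it names a selected entry with probability at least $0.9$.

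Replace $\bot$ by the first entry of the copy. Let $G_c=1$ if the named entry is selected, and $G_c=-1$ otherwise. Then $\E\sum_cG_c\ge0.8d$. For fixed codes and a fixed hypothesis, $\sum_cG_c$ is a sum of $d$ independent uniform signs. Lemma \ref{lem:rz} gives $0.8d\le\sqrt{2d\,\CMI(A)}$.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem \ref{thm:main}}

By Theorem \ref{thm:floor}, we may assume that $\Phi$ exceeds a large absolute constant. Then $\Phi\le\log\frac N{1+T^2}$, so $N$ is large too. Let $\varepsilon=10^{-5}$ and $a=\sqrt{\varepsilon\Phi}\ge104$. It suffices to find parameters that satisfy the hypotheses of Theorem \ref{thm:select}.

\paragraph{Case 1: $T\le a^2$ or $K\le20T$.}
Take $m_0=m_1=0$ and $M=\Delta=\lceil\max\{8T,a^2\}\rceil$. Then \eqref{eq:cond1} holds and $\theta=1/(M+1)$.

If $T\le a^2$, then $a^2M\le16a^4\le16\varepsilon^2\log^2N$. Otherwise $T>1$ and $K\le20T$, so $\Phi\le21(\log^2N)/T$ and $a^2M\le16a^2T\le336\varepsilon\log^2N$. In both situations $M\le\log^2N$ and $4a\Delta/\sqrt M=4a\sqrt M\le\frac14\log N$. This gives \eqref{eq:cond2} for large $N$.

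\paragraph{Case 2: $T>a^2$ and $K>20T$.}
Take
\[\Delta=\lceil8T\rceil,\qquad M=\big\lfloor\min\{K,64T^2/a^2\}\big\rfloor,\qquad m_0=M-\Delta,\qquad m_1=m_0+\lfloor\Delta/2\rfloor.\]
Since $\Delta\le9T\le20T-1\le M$, we have $m_0\ge0$. Condition \eqref{eq:cond1} holds and $\theta\ge1/2$. Also $M\le T^2$, so $\log(N/M)\ge\Phi$.

If $K\ge64T^2/a^2$, then $M\ge32T^2/a^2$, and
\[a\Delta/\sqrt M\le2a^2\le2\varepsilon\log(N/M).\]
Otherwise $(K+T)/2\le M\le K$, and the second entry of $\Phi$ gives
\[\frac{a\Delta}{\sqrt M}\le13\sqrt{\frac{\varepsilon\Phi T^2}{K+T}}\le13\sqrt\varepsilon\,\Log\frac N{K+T}\le13\sqrt\varepsilon\,\log\frac NM.\]
In both situations $4a\Delta/\sqrt M\le\frac14\log(N/M)$. Since $\log(N/M)$ is large and $2/\theta^2\le8$, condition \eqref{eq:cond2} follows. \qed

\subsection{Proof of Corollary \ref{cor:threshold}}

If $t^*\ge n$, a constant output is $(k,t^*)$-accurate. Otherwise take $t=t^*\ge d$. Then
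\[d(k+t)\Log^2\frac n{k+t}\le dk\Log^2\frac nk+dt\Log^2\frac nd\le2t^2,\]
so $\Phi\le2$ and Theorem \ref{thm:main} gives CMI $O(d)$.

For the converse, let the implied constants depend on $B$. Since $t^*=O(\sqrt{dn})$, we may assume that $t\le\sqrt{dn}/40$. Theorem \ref{thm:main} then gives $\Phi=O(1)$. If the first entry of $\Phi$ is $O(1)$, then $t+d=\Omega(\sqrt{dn})$ and we are done.

Otherwise $t^2=\Omega(d\,f(k+t))$, where $f(x)=x\Log^2(n/x)$. This function satisfies $f(x)\le2f(x')$ whenever $x\le x'$. Comparing with $f(k)$ gives $t=\Omega(\sqrt{dk}\Log(n/k))$. Comparing with $f(t)$ gives $t=\Omega(d\Log^2(n/t))$, which is $\Omega(d\Log^2(n/d))$ because $t\le\sqrt{dn}$. \qed

\end{document}
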